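# The Regret–Communication Frontier of Anytime Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), $M$ agents play the same $K$-armed bandit and may broadcast what they observe. The UCB-TCOM algorithm of Wang et al. (2023) keeps both the group regret and the worst agent's regret near-optimal at every time $T$, using $O(KM\log\log T)$ broadcasts. Its authors asked for the Pareto frontier between the two regrets and communication. We determine this frontier up to constant factors, for fixed $K$ and every group speed-up polynomial in $M$. Suppose that, at all times, the average agent must beat the single-agent regret bound by a factor $G$, and the worst agent by a factor $S\le G$. Then the optimal worst-case expected number of broadcasts over the *infinite* horizon is
$$\Theta\big(G\log(2+\lambda)+S\lambda\big),\qquad \lambda=\frac{\log M}{\log(2M/G)}.$$
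In particular, near-optimal group regret costs $\Theta(M\log\log M)$ broadcasts in total. Our algorithm knows neither the horizon nor the gaps. At every point of the frontier, its individual regret also attains the Gaussian Lai–Robbins constant as $T\to\infty$.

## 1 Introduction

A single agent playing a stochastic bandit with gaps $\Delta_k$ suffers regret of order $H\log T$, where $H=\sum_{k>1}1/\Delta_k$. When $M$ agents face the same bandit, they can share this cost. The *group regret* measures how much they pay in total. The *individual regret* measures how much the worst-off agent pays. The *communication times* count the broadcasts used.

Wang et al. (2023) showed that UCB-TCOM has group regret $O(H\log T+MK)$ and individual regret $O(H\log T/M+K)$ at every $T$. Its communication grows without bound. Yang et al. (2023) obtained a communication bound free of $T$, but their algorithm is tuned to the horizon and their bound diverges as the smallest gap shrinks. Neither work shows how much communication is necessary, or how it depends on the two regret targets.

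**Table 1:** Results with near-optimal group regret. Regret terms independent of $T$ are omitted.

| | Needs $T$ | Individual regret | Communication times |
|---|---|---|---|
| DPE2 (Wang et al., 2020a) | no | $O(H\log T)$ | $O(K^2M^2/\Delta_2^2)$ |
| UCB-TCOM (Wang et al., 2023) | no | $O(H\log T/M)$ | $O(KM\log\log T)$ |
| DoE-bandit (Yang et al., 2023) | yes | $O(H\log T/M)$ | $O(KM\log(1/\Delta_2))$ |
| CCOM with $G=M$ (this work) | no | $O(H\log T/S)$ always; $(1+o(1))\frac{H\log T}{2M}$ eventually | $O(M\log\log M+S\log M+KM+K^2\log M)$ |
| Lower bound (this work) | no | $O(H\log T/S)$ always | $\Omega(M\log\log M+S\log M)$ |

**Contributions.** In §3 we design CCOM (Censored COMmunication), which has one parameter for each regret. Many agents sample, but only those with unusually informative data speak. In §4 we prove its regret bounds and show that its expected lifetime communication is bounded independently of the gaps. The asymptotic regret coefficient falls from UCB-TCOM's $8\beta$, with $\beta>1$, to the optimal $1/2$. We then prove a lower bound that matches for fixed $K$. It allows messages of any size, shared randomness, and signalling through silence or timing.

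**Related works.** The closest upper bounds appear in Table 1. The closest lower bounds either count rounds scheduled from common information (Liu et al., 2015; Karpov & Zhang, 2024) or give $\Omega(M)$ for minimax regret with a server (Wang et al., 2020b). Appendix A gives more detail and credits the techniques we borrow.

## 2 Model

**System model.** There are $K\ge2$ arms and $M\ge2$ agents with distinct identifiers and private coins. Arm $k$ has a $(1/2)$-sub-Gaussian reward distribution with mean $\mu_k\in[0,1]$. In slot $t$, agent $i$ pulls $A^{(i)}_t$ and receives an independent reward. For the analysis, order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and put $\Delta_k=\mu_1-\mu_k$. Note that $H\ge K-1$.

**Group regret and maximum individual regret.** Let $R^{(i)}_T=\sum_{t\le T}\Delta_{A_t^{(i)}}$, and define
$$R_T=\sum_iR_T^{(i)},\qquad R_T^{\rm ind}=\max_iR_T^{(i)}.$$
We bound $\mathbb E[R^{\rm ind}_T]$, with the maximum inside the expectation. Wang et al. (2023) write this objective with realized rewards. Read literally, that version is typically of order $\sqrt T$ even when everyone always pulls arm 1. Their proof bounds the version used here.

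**Communication times.** After each slot, any agent may broadcast, and everyone receives the message before the next slot. Let $C_T$ count the broadcasts in the first $T$ slots, and let $C_\infty=\lim_TC_T$.

**Speed-ups.** Fix $\eta\in(0,1)$. Throughout, $G$ and $S$ are integers with
$$(MK)^\eta\le G\le M,\qquad 1\le S\le G.$$
A policy has *speed-ups $(G,S)$ with constant $A\geq 1$* if, on every instance and for every $T\ge1$,
$$\frac{\mathbb E[R_T]}M\le A\Big(\frac{H\log T}G+K\Big),\qquad \mathbb E[R_T^{\rm ind}]\le A\Big(\frac{H\log T}S+K\Big).\tag{1}$$
The regret theorem for UCB-TCOM is the case $G=S=M$. Define
$$\rho=\log(2M/G),\qquad\lambda=\frac{\log M}\rho\ge1,\qquad\Psi(G,S)=G\log(2+\lambda)+S\lambda.$$
Constants hidden by $O(\cdot)$ and $\lesssim$ depend only on $\eta$, unless stated otherwise. In particular, $\log(MK)\asymp\log M\asymp\log G$. We write $\log_+x=\max\{0,\log x\}$.

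## 3 Algorithm Design

CCOM has two stages. Stage I eliminates arms using the censored test of §3.1. Stage II takes over once $\log T$ is large enough for agents to explore privately.

### 3.1 Censored Votes

A *vote* concerns a variable $Y=X-X'+c$. Here $X$ and $X'$ are fresh rewards of two specified arms, and $c$ is public. The vote should be negative under the *null* $\mathbb EY\le0$ and positive under the *alternative* $\mathbb EY\ge\varepsilon$.

Its parameters are $\varepsilon\in(0,1]$ and positive integers $n,r,h$, where $r=1$ or $n\varepsilon\ge r$. Sampling is divided into *jobs*. A job is a fixed number of samples of $Y$ drawn by one agent. Put $I=n\varepsilon^2$. There are three cases.

**(V1) $I\ge r$.** Let $I'=\min\{I,h+2r\}$. Use $\lceil(h+2r)/I'\rceil$ jobs of $\lceil12I'/\varepsilon^2\rceil$ samples each. A job raises a flag if its average exceeds $\varepsilon/2$. Only flags are broadcast, all in one slot. The vote is positive if at least half of the jobs raise a flag.

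**(V2) $I<r=1$.** Split $\lceil4h/\varepsilon^2\rceil$ samples into as few jobs of size at most $n$ as possible. All averages are broadcast in one slot. The vote is positive if the pooled average exceeds $\varepsilon/2$.

**(V3) $I<r$ and $r\ge2$.** A job consists of $r$ blocks of $b=\lceil c_0n/r\rceil$ samples, where $c_0$ is a large absolute constant. For each block, the agent tosses a coin with heads probability $\Phi(\text{block sum}/\sqrt b)$, where $\Phi$ is the standard normal distribution function. The job raises a flag only if all $r$ coins show heads. Put
$$x=\sqrt{I/r},\quad y=\frac{rx}6,\quad p_0=\Big(\frac12+\frac x{16}\Big)^r,\quad p_1=\Big(\frac12+\frac{3x}{16}\Big)^r,\quad m=\Big\lceil\frac{64}{p_1(1-e^{-y})^2}\Big\rceil.$$
A *ballot* polls $m$ jobs, one per slot, and only flags are broadcast. It stops and is positive once more than $m(p_0+p_1)/2$ flags have been heard. Otherwise it is negative. The vote is the majority of $h$ independent ballots.

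Case (V3) saves a factor $r$ in broadcasts at the price of at most a factor $4^r$ in samples.

### 3.2 Stage I: Monitoring and Auditing

Let $L_0=100\lceil\log_2(MK)\rceil$, $L_e=4^eL_0$ and $E=\lceil\log_2M\rceil$. Epoch 0 consists of phases $1,\dots,L_0$. Epoch $e\ge1$ consists of phases $L_{e-1}+1,\dots,L_e$. For phase $j$ in epoch $e$, put
$$\varepsilon_j=2^{-j},\qquad n_j=\lceil L_e4^j/G\rceil.$$
The agents share an active set $D$, initially $[K]$. The *pivot* $a$ is its first element in a fixed public order. An agent with no other task pulls the pivot.

> **Algorithm 1: CCOM$(G,S)$**
>
> For $e=0,\dots,E$:
> 1. If $e\ge2$, run an **audit**. If it raises an alarm, go to Stage II.
> 2. For each phase $j$ of epoch $e$:
>    - All agents pull the pivot for $n_j$ slots.
>    - If $|D|\ge2$ and $4^j\le\sqrt G$, hold a **census**.
>    - If $|D|\ge2$ and $4^j>\sqrt G$, run the **monitor**, and hold a census if it fires.
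>
> After epoch $E$, go to Stage II.

**Census.** Each arm of $D$ is sampled $3200L_e4^j$ times. List these pulls arm by arm and cut the list into $G$ nearly equal consecutive pieces. Each nonempty piece goes to a different agent, who reports its averages in one broadcast.

Let $w$ have the largest estimate. Every arm $k$ with $\hat\mu_w-\hat\mu_k\ge\varepsilon_j/2$ is *retired* from $D$. It keeps a witness $w_k=w$ and a margin $\gamma_k=\min\{1,\hat\mu_w-\hat\mu_k\}$.

**Monitor.** For each $k\in D\setminus\{a\}$ and each sign, there is a *test* of $Y=\pm(X_k-X_a)-\varepsilon_j$. A test has $L_0$ independent votes with parameters
$$(\varepsilon,n,r,h)=(\varepsilon_j,\ |D|n_j,\ r_e,\ 14),\qquad r_0=1,\quad r_e=e+\lceil\log_4(M/G)\rceil\ \ (e\ge1).$$
All jobs are first sampled in parallel, each being assigned in turn to the agent with the fewest assigned samples. The tests are then polled one at a time, vote by vote. A test is abandoned as soon as its negative votes outnumber its positive votes. The monitor *fires* if some test is never abandoned.

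**Audit.** Let $\mathcal B_e$ be the set of arms retired in epochs $0,\dots,e-2$. Skip the audit if this set is empty. Put
$$\hat H_e=\sum_{k\in\mathcal B_e}1/\gamma_k,\qquad q_e=\hat H_eL_e/S.$$
For each $k\in\mathcal B_e$, hold one vote on $Y=X_k-X_{w_k}+\gamma_k/2$ with
$$\varepsilon=\gamma_k/2,\quad n=\big\lceil\lceil q_e\rceil/\varepsilon\big\rceil,\quad r=\min\{\lceil q_e\rceil,\ 1+\lfloor\log_4(M/G)\rfloor\},\quad h=100L_e.$$
Any positive vote raises an alarm. The *load* of a job is its number of samples times $\gamma_k$. Jobs run one after another, and each goes to the agent with the least load accumulated over all audits.

### 3.3 Stage II: Private Exploration

Stage II repeats *cycles*, each consisting of a Search followed by a Watch. Each of these two procedures starts with fresh data and its own clock $s$, and begins with every agent pulling every arm once. Below, $n_k$ and $\hat\mu_k$ are an agent's own counts and averages after $s\ge K$ slots. Put
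$$g(s)=\log\big(16MK\log_2^2(2s)\big),\qquad f(s)=\frac{\log s}M+3g(s).$$
Once agent $i$ has become *ready*, it broadcasts in the next slot congruent to $i$ modulo $M$. The first such broadcast ends the procedure.

**Search.** Use the intervals $\hat\mu_k\pm b(n_k,s)$, where $b(n,s)=\sqrt{(g(s)+2\log(s/n))/n}$. An arm is *plausible* if its upper endpoint is at least every lower endpoint. Pull the least-sampled plausible arm. An agent becomes ready when only one arm is plausible, and its message names that arm. Let $a$ be the arm announced.

**Watch.** An arm $k\ne a$ is *open* if $\hat\mu_k+\sqrt{f(s)/(2n_k)}\ge\hat\mu_a$. If $s$ is odd and some arm is open, pull the least-sampled open arm. Otherwise pull $a$. An agent becomes ready when, for some $k$,
$$\hat\mu_k-\sqrt{g(s)/n_k}>\hat\mu_a+\sqrt{g(s)/n_a}.$$

## 4 Theoretical Results

### 4.1 Result Overview

**Theorem 1 (Regret).** *CCOM$(G,S)$ has speed-ups $(G,S)$ with a constant $A_0$ depending only on $\eta$. Moreover, on every instance,*
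$$\limsup_{T\to\infty}\frac{\mathbb E[R_T^{\rm ind}]}{\log T}\le\frac H{2M}.$$

**Theorem 2 (Communication).** *On every instance, CCOM$(G,S)$ satisfies*
$$\mathbb E[C_\infty]\lesssim\Psi(G,S)+KG+K^2\log M.$$
*For $T\ge16$, the same bound holds for $\mathbb E[C_T]$ with $G\log\log T$ in place of $\Psi(G,S)$.*

**Theorem 3 (Lower bound).** *For every $A\ge1$ there are $c,M_0>0$, depending only on $A$ and $\eta$, with the following property. If $M\ge M_0$ and a policy satisfies (1) on all Bernoulli instances, then on some Bernoulli instance*
$$\mathbb E[C_\infty]\ge c\,\Psi(G,S).$$

Thus, for fixed $K$ and fixed $A\ge A_0$, the least worst-case communication compatible with (1) is $\Theta(\Psi(G,S))$. The first term of $\Psi$ is the cost of noticing promptly that two arms differ. The second is the cost of sharing the work of rechecking discarded arms. The proofs are in Appendices B.3–B.5.

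### 4.2 Discussions

**(a) Comparison with UCB-TCOM.** With $G=S=M$, CCOM has the same finite-time regret orders as UCB-TCOM, and it almost surely stops communicating. For Gaussian rewards of variance $1/4$ with $\mu_1<1$, every consistent policy has $\liminf_T\mathbb E[R_T]/\log T\ge H/2$ (Lai & Robbins, 1985). Hence the coefficient $H/(2M)$ cannot be improved over our reward class.

**(b) The price of an even split.** For fixed $K$ and $G=M$, the frontier is $\Theta(M\log\log M+S\log M)$. The individual speed-up is therefore free up to $S\asymp M\log\log M/\log M$. Beyond that point, the cost is linear in $S$.

**(c) Each agent's expected regret.** Yang et al. (2023) measure individual regret by $\max_i\mathbb E[R_T^{(i)}]$. Let one agent first broadcast a uniformly random cyclic shift of the identifiers. This costs one slot and one message, and it equalizes the agents' expected regrets. So, for fixed $K$, guaranteeing $\max_i\mathbb E[R_T^{(i)}]=O(H\log T/M+K)$ at all times takes $\Theta(M\log\log M)$ broadcasts.

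**(d) Scope.** Census messages contain $O(1+K/G)$ averages, and all other messages contain $O(1)$ numbers. We do not claim that the terms involving $K$ in Theorem 2 are optimal. The finite-time constants are large and have not been optimized.

## 5 Conclusion

For a fixed number of arms and polynomial group speed-ups, Theorems 1–3 give the frontier that Wang et al. (2023) asked for. Its exact dependence on $K$, and its shape for sub-polynomial $G$, remain open.

## A Related Works

**Other communication guarantees.** With a known horizon and a server, Wang et al. (2020b) obtain near-minimax regret with $O(M\log(MK))$ communication. Newton et al. (2021) attain the Lai–Robbins group regret with gossip that continues forever. Barnea et al. (2025) bound individual regret on general graphs. The round lower bounds of Liu et al. (2015) and Karpov & Zhang (2024) grow with $T$. They do not conflict with Theorem 2, because in those models private data cannot trigger a message.

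**Borrowed ideas.** Censoring comes from distributed detection (Rago et al., 1996). Speaking only when local data contradict a shared belief appears in DPE2 and DoE-bandit. Geometrically spaced refreshes appear in UCB-TCOM, and letting each agent under-explore appears in Liu et al. (2015).

We also use arm elimination (Even-Dar et al., 2006), a $\log(s/n)$ exploration term (Audibert & Bubeck, 2009), and peeling (Garivier & Cappé, 2011). The lower bound combines change of measure (Lai & Robbins, 1985) with the product structure of transcripts (Bar-Yossef et al., 2004). Barnes et al. (2020) decompose information agent by agent in a related way, under bit constraints.

## B Proofs in Analysis (Section 4)

### B.1 Highlight of Analysis Challenges

The upper bound needs censoring to work without knowledge of the reward distributions. Lemma 1 achieves this by building a rare event from several nearly fair coins. The lower bound must account for silence, which is free and can be informative in every slot. Lemma 6 controls the information in silence through the probability of speaking.

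### B.2 Preliminaries

We repeatedly use the following union bound. If each of $m$ independent decisions errs with probability at most $p$, then at least half of them err with probability at most $(2\sqrt p)^m$.

**Lemma 1 (Votes).** *A vote has the following properties.*

1. *Under either hypothesis, it errs with probability at most $2^{-h}$.*
2. *It has $O(2^rh(1+1/I))$ jobs, each of size $O(n)$, and $O(4^rh/\varepsilon^2)$ samples in total.*
3. *It always uses $O(h(1+1/I))$ broadcasts.*
4. *Under the null, it uses $O\big(h/(rI)+2^{-h}4^{-r}\big)$ broadcasts in expectation.*

*Proof.* The centered variable $Y-\mathbb EY$ is sub-Gaussian with variance proxy $1/2$. So under either hypothesis, an average of $N$ samples falls on the wrong side of $\varepsilon/2$ with probability at most $e^{-N\varepsilon^2/4}$. This settles (V2), which has $O(h/I)$ jobs.

In (V1), each of the $m=\lceil(h+2r)/I'\rceil\le6h$ jobs errs with probability at most $2^{-4I'}$. Since $I'\ge1$, the vote errs with probability at most $2^{m-2I'm}\le2^{-h}$. Under the null, the expected number of flags is at most $m2^{-4I'}$. If $I'=h+2r$, this is at most $2^{-h}4^{-r}$. If $I'=I$, it is at most $(6hr/I)2^{-4r}\lesssim h/(rI)$. The sample counts are immediate.

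Consider (V3), and let $v=\operatorname{Var}Y\le1/2$. Replace the $b$ summands of a block, one at a time, by Gaussians with the same mean and variance (Lindeberg's method). Both $\Phi'''$ and the third absolute central moments are bounded by absolute constants, so each replacement changes the heads probability by $O(b^{-3/2})$. Hence
$$\Big|\mathbb P(\text{heads})-\Phi\Big(\frac{\sqrt b\,\mathbb EY}{\sqrt{1+v}}\Big)\Big|\le\frac C{\sqrt b}.$$
The condition $n\varepsilon\ge r$ gives $\sqrt{r/n}\le x$. So for large $c_0$ the right side is at most $x/16$. Under the alternative, the argument of $\Phi$ is at least $x$, and $\Phi(x)\ge1/2+x/4$ because $x<1$.

The flag probability is therefore at most $p_0$ under the null and at least $p_1$ under the alternative. Also, $\log(p_1/p_0)\ge2rx/11\ge y$. By stochastic monotonicity of the binomial and Chebyshev's inequality, a ballot errs with probability at most
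$$\frac4{mp_1(1-e^{-y})^2}\le\frac1{16}.$$
This gives property 1.

A ballot sends at most $mp_1+1\lesssim1+1/(rI)$ flags. Under the null, its expected number of flags is at most
$$mp_0\le\frac{128e^{-y}}{(1-e^{-y})^2}\le\frac{128}{y^2}\lesssim\frac1{rI}.$$
Finally, $m\lesssim2^r(1+1/(rI))$ and $rb\lesssim n$. So a ballot uses $O(2^r(I+1)/\varepsilon^2)=O(4^r/\varepsilon^2)$ samples. ∎

Call a census *accurate* if all its estimates are within $\varepsilon_j/8$ of the means. Given the past, a census in epoch $e$ is inaccurate with probability at most $2Ke^{-100L_e}\le2^{-100L_e}$.

An accurate census keeps the best arm of $D$, and the surviving means lie within $\varepsilon_j$ of one another. Every arm $k$ that it retires satisfies
$$\mu_{w_k}-\mu_k\ge\gamma_k/2,\qquad\text{and, if }1\in D,\qquad\Delta_k\le2\gamma_k,\quad\Delta_{w_k}\le\gamma_k/2.\tag2$$

Audits never change $D$. We may therefore analyze the phases as an infinite sequence, of which the algorithm executes a prefix. Let $\sigma_j=\max_{k\in D}\mu_k-\min_{k\in D}\mu_k$ at the end of phase $j$. Call phase $j$ *quiet* if $\sigma_{j-1}\le\varepsilon_j$.

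**Lemma 2 (Spread).** *We have $\mathbb E[\sigma_j^3]\lesssim\varepsilon_j^3$. The expected number of non-quiet phases is $O(K)$.*

*Proof.* If $\sigma_{j-1}>4\varepsilon_j$, some active mean differs from the pivot's by more than $2\varepsilon_j$. The corresponding test, if the monitor is run, is under its alternative. It is abandoned with probability at most $\sum_{m\ge1}2^{-6m}\le1/32$. Allowing also for an inaccurate census,
$$\mathbb P(\sigma_j>4\varepsilon_j\mid\text{earlier phases})\le1/16.\tag3$$
Since $\sigma_j$ is nonincreasing, $\mathbb P(\sigma_j>4\varepsilon_{j-d})\le16^{-(d+1)}$ for $0\le d<j$. Together with $\sigma_j\le1$, this proves the moment bound.

If phase $j$ is not quiet, then $\sigma_{j-1}>4\varepsilon_{j+2}$. By (3), $D$ shrinks in one of the phases $j,j+1,j+2$ with conditional probability at least $15/16$. It can shrink fewer than $K$ times, so the expected number of non-quiet phases is at most $3K\cdot16/15$. ∎

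**Lemma 3 (Durations).** *Phase $j$ lasts at least $4^j/G$ slots. Apart from monitor polling, it lasts $O(|D|n_j)$ slots. Polling takes at most $2KL_0$ slots per phase in epoch 0, and $O((MK)^3)$ slots per phase in epochs $1,\dots,E$. The audit of epoch $e$ takes $O(MKL_e4^{L_{e-2}})$ slots. Consequently, epoch $e$ lasts $O(2^{4L_e})$ slots.*

*Proof.* The monitor's parameters are admissible, since $n_j\varepsilon_j\ge L_e\ge r_e$ for $e\ge1$. By Lemma 1, its jobs have size $O(|D|n_j)$, and their total size is
$$O(|D|L_04^{r_e}4^j)=O(M|D|n_j).$$
Greedy assignment gives each agent at most the average amount plus one job. A census also takes $O(|D|n_j)$ slots.

In epoch 0, each vote is polled in one slot. In later epochs, polling takes at most one slot per job, and we have $2^{r_e}\lesssim M^{3/2}$ and $1/I\le G$.

In an audit, $4^r\lesssim M$ and $\gamma_k\ge2^{-L_{e-2}-1}$. Lemma 1 then bounds its total number of samples, and hence its duration. ∎

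For one Search or one Watch, draw each agent's rewards from each arm in advance. Let $\hat\mu^{(i)}_{k,n}$ be the average of the first $n$ of them, and set
$$Z=\sup_{i,k,n}\big(n(\hat\mu^{(i)}_{k,n}-\mu_k)^2-g(n)\big)_+.$$
Centered partial sums $W_n$ satisfy the maximal inequality
$$\mathbb P\big(\max_{n\le N}\pm W_n\ge x\big)\le e^{-2x^2/N}.\tag4$$
Applying it on each range $2^v\le n<2^{v+1}$ gives, for $z\ge0$,
$$\mathbb P(Z>z)\le MK\sum_{v\ge0}2e^{-g(2^v)-z}\le e^{-z}/4.$$
Thus $\mathbb P(Z=0)\ge3/4$, and $V=e^{Z/2}$ has mean at most 2.

In the next two lemmas, $\tau$ is the minimum of $T$ and the first time at which some agent is ready. Waiting for that agent's turn adds at most $M$ regret.

**Lemma 4 (Search).** *Search ends almost surely, and it outputs arm 1 if $Z=0$. In its first $T$ slots, every agent has regret $O(H(g(T)+V)+M)$.*

*Proof.* If $Z=0$, all intervals contain their means, so arm 1 is always plausible. In general, $u(Z-2\log u)_+\le V$ for $u\ge1$. Taking $u=s/n$ shows that every mean lies within $\zeta_s=\sqrt{V/s}$ of its interval.

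Let $b$ be the radius of the least-sampled plausible arm. The arm with the largest upper endpoint is plausible, so its lower endpoint is at least $\mu_1-\zeta_s-2b$. Hence every plausible arm $k$ satisfies $\Delta_k\le4b+2\zeta_s$. In particular,
$$\Delta_k\le8b\quad\text{or}\quad\Delta_k\le4\zeta_s.\tag5$$
For $k>1$, the second case requires $s\le s_0=16V/\Delta_2^2$. Pulls in this case cost at most $\sum_{s\le s_0}4\zeta_s\le32V/\Delta_2$ in total.

Write $g=g(T)$. For $s\le\tau$ and $d\in(0,1]$,
$$b(n,s)\ge d/8\quad\Longrightarrow\quad n\le64\big(g+2\log_+(\tau d^2)\big)/d^2.\tag6$$
This is trivial if $nd^2\le1$, and otherwise it follows from $s/n\le\tau d^2$.

For $\max\{K,s_0\}<s<\tau$, each agent has a plausible suboptimal arm, so $b\ge\Delta_2/8$. Apply (6) to all $K$ arms and put $x=\tau\Delta_2^2$. We obtain $x\lesssim V+Kg+K\sqrt x$, and so $x\lesssim V+K^2g$. As $g(T)=o(T)$, Search ends. It also follows that $\log_+x\lesssim V+g$.

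By (6), the pulls in the first case of (5) cost
$$O\Big(\sum_{k>1}\frac{g+V+\log(\Delta_k/\Delta_2)}{\Delta_k}\Big).$$
The inequality $\log u\le\log K+u/K$ bounds $\sum_{k>1}\log(\Delta_k/\Delta_2)/\Delta_k$ by $H\log K+1/\Delta_2\lesssim Hg$. The initial pulls cost at most $K\le2H$. ∎

**Lemma 5 (Watch).** *There is a random variable $F\ge0$ with $\mathbb EF\le2$ such that, in the first $T$ slots of Watch, every agent has regret $O(H(f(T)+Z)+F+M)$. If $a\ne1$, Watch ends almost surely. If $a=1$ and $Z=0$, it never ends. If $a=1$, every agent's regret is almost surely at most $(1+o(1))H\log T/(2M)$.*

*Proof.* If $a=1$ and $Z=0$, the readiness condition cannot hold.

For a power of two $s$, call agent $i$ *misled at $s$* if $\hat\mu^{(i)}_{1,n}+\sqrt{f(s)/(2n)}<\mu_1$ for some $n\le2s$. Write $f=f(s)$, $g=g(s)$ and $u=\log_2(2s)$. Cover $[1,2s]$ by $\lceil f\log(2s)\rceil$ intervals with endpoint ratio $f/(f-1)$. By (4), an agent is misled with probability at most
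$$\lceil f\log(2s)\rceil e^{1-f}\le22u^2g\,e^{-3g}s^{-1/M}\le u^{-2}s^{-1/M}.$$
Here we used $f\le4ug$ and $e^g\ge64u^2$. By independence, all agents are misled at $s$ with probability at most $1/(su^2)$. Let $F$ be the supremum of the powers of two at which this happens, or 0 if there are none. Then $\mathbb EF\le\sum_{u\ge1}u^{-2}\le2$.

Put $\varphi=f(T)+Z$. Up to time $T$, every estimation error and every radius based on $n$ samples is at most $\sqrt{\varphi/n}$. For $s\ge2K$ we have $n_a\ge s/4\ge n_k/4$.

Call arm $k$ *far* if $\Delta_k>2\Delta_a$. If a far arm is open at a time $s\ge2K$, then $\Delta_k/2\le4\sqrt{\varphi/n_k}$, so $n_k\le64\varphi/\Delta_k^2$. Far arms therefore cost $O(H\varphi)$ in total. This proves the regret bound when $a=1$.

Now let $a\ne1$. Every other pull costs at most $2\Delta_a$, so it remains to bound $\tau$. Put $\Gamma=\sum_k\max\{\Delta_k,\Delta_a\}^{-2}$. Suppose that $s$ is a power of two with $2s\le\tau$ and $s>\max\{F,2K,288\varphi\Gamma\}$, and take an agent that is not misled at $s$.

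Throughout $[s,2s)$, this agent has $\hat\mu_a\le\mu_a+2\sqrt{\varphi/s}\le\mu_1$, so arm 1 is open. It is not ready, so $\Delta_a\le6\sqrt{\varphi/n_1}$. At each of the $s/2$ odd times, it therefore pulls an open arm with $n_k\le n_1\le36\varphi/\Delta_a^2$. Combined with the bound for far arms, this gives $n_k\le144\varphi/\max\{\Delta_k,\Delta_a\}^2$. Summing over arms yields $s/2\le144\varphi\Gamma$, a contradiction.

Thus $\tau\lesssim F+K+\varphi\Gamma$. Since $\Delta_a\Gamma\le2H$, the regret bound follows. Since $\varphi=o(T)$, Watch ends.

Finally, let $a=1$. An arm that is open at a time $s\in[2K,T]$ satisfies
$$\Delta_k\sqrt{n_k}\le\sqrt{f(T)/2}+3\sqrt{g(T)+Z}.$$
Hence $n_k\le(1+o(1))\log T/(2M\Delta_k^2)$. ∎

### B.3 Proof of the Regret Bounds (Theorem 1)

By Lemma 3, only phases $j\le J=1+\lfloor\log_4(GT)\rfloor$ can begin by time $T$. Every epoch begun by then has $L_e\le L:=\max\{L_0,4J\}\lesssim\log(GT)$.

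**Step 1: Stage I after arm 1 is retired.** Suppose that arm 1 is outside $D$ at some point of epoch $e$. Then either a census in one of the epochs $e-2,e-1,e$ was inaccurate, or the audit of epoch $e-1$ tested arm 1 and raised no alarm. A vote on arm 1 is under its alternative, because $\mu_1\ge\mu_{w_1}$. So this event has probability $O(2^{-99L_e/16})=O(2^{-6L_e})$.

Epoch $e$ lasts $O(2^{4L_e})$ slots. The expected number of Stage I slots with $1\notin D$ is therefore $O(1)$. Steps 2 and 3 count only slots with $1\in D$.

**Step 2: Phases.** Every pull in phase $j$ costs at most $\sigma_{j-1}$. If $\sigma_{j-1}>0$, then $|D|\le2\sum_{k>1}\mathbf 1\{\Delta_k\le\sigma_{j-1}\}$. By Lemmas 2 and 3, the expected maximum regret outside polling is at most a constant times
$$\sum_{k>1}\sum_{j\le J}\Big(1+\frac{L4^j}G\Big)\min\Big\{\varepsilon_j,\frac{\varepsilon_j^3}{\Delta_k^2}\Big\}\lesssim K+\frac LG\sum_{k>1}\min\Big\{2^J,\frac1{\Delta_k}\Big\}.$$
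If $T\ge\sqrt G$, then $L\lesssim\log T$, and this is $O(K+H\log T/G)$. Otherwise $2^J\le2G^{3/4}$ and $L\lesssim\log G$, and it is $O(K)$.

Polling occurs only when $\varepsilon_j<G^{-1/4}$. Its expected cost is $O(KL_0G^{-1/4}+(MK)^32^{-L_0})=O(K)$.

**Step 3: Audits.** Pulling the pivot during audits costs, in expectation,
$$O\Big(\sum_{e\ge2}MKL_e4^{L_{e-2}}2^{-L_{e-1}}\Big)=O(1).$$
To handle the jobs, define
$$\kappa=1+\sum_jK2^{j+1}\,\mathbf 1\{\text{phase }j\text{ has an inaccurate census}\}.$$
Minkowski's inequality gives $\mathbb E\kappa^2=O(1)$. Use (2) for arms retired by accurate censuses, and $\gamma_k\ge2^{-j-1}$ for the others. This gives
$$\Delta_k+\Delta_{w_k}\le3\kappa\gamma_k,\qquad\hat H_e\le3\kappa H.$$
So the regret of a job is at most $3\kappa$ times its load.

By Lemma 1, the total load through epoch $e$ is $O((M/G)L_e\hat H_e)$, and each job has load $O(1+q_e)$. Greedy assignment keeps every agent's load at $O(1+L_e\hat H_e/S)$. An audit can have begun only if $T\ge G$, in which case $L\lesssim\log T$. The jobs thus contribute $O(MH\log T/G)$ to $\mathbb E[R_T]$, and $O(1+H\log T/S)$ to $\mathbb E[R_T^{\rm ind}]$.

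**Step 4: Stage II.** Generate the cycles as an i.i.d. sequence, independent of Stage I. By Lemmas 4 and 5, a cycle never ends with some probability $p\ge9/16$. Let $U(T)$ be the maximum regret of an agent in the first $T$ slots of a cycle. Whether a cycle starts depends only on earlier cycles. So the expected individual regret in the first $T$ slots of Stage II is at most
$$\mathbb E[U(T)]/p\lesssim H\big(\log T/M+g(T)\big)+M.\tag7$$

If epoch $E$ is completed by time $T$, then $\log T\gtrsim M^2\log(MK)$. In this range, (7) is $O(H\log T/M)$.

An earlier entry requires an alarm. By (2), an alarm requires an inaccurate census or an erroneous audit vote, so it has probability $O(2^{-L_0})$. For all $T\ge2$, (7) is $O(MKH\log T)$. Early entry therefore also contributes $O(H\log T/M)$.

Add the four steps. For the group regret, multiply each individual bound by $M$, except for the audit jobs, which were bounded directly. This proves (1).

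**Step 5: The limit.** The length of Stage I is bounded independently of $T$. On a cycle that ends, $U(T)/\log T\to0$. On a cycle that never ends, $a=1$ almost surely, and Lemma 5 gives $\limsup_TU(T)/\log T\le H/(2M)$. By Lemmas 4 and 5, $\sup_{T\ge3}U(T)/\log T$ is integrable. The reverse Fatou lemma now gives
$$\limsup_{T\to\infty}\frac{\mathbb E[U(T)]}{p\log T}\le\frac H{2M}.\qquad∎$$

### B.4 Proof of the Communication Bounds (Theorem 2)

**Unconditional censuses.** A census uses no more broadcasts than pulls. Those with $4^j\le\sqrt G$ therefore cost $O(KL_0\sqrt G)=O(KG)$ in total.

**Non-quiet phases.** The monitor's votes have $I\ge|D|L_e/G$. By Lemma 1, a monitor and a census together cost
$$O\big(|D|L_0(1+1/I)+G\big)=O(KL_0+G).$$
By Lemma 2, the non-quiet phases contribute $O(K^2\log M+KG)$ in expectation.

**Quiet phases.** Every test is under its null. It survives $m$ votes with probability at most $2^{-6m}$, and the next vote is independent of the earlier ones. So the expected cost of the monitor is
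$$O\Big(|D|\Big(\frac1{r_eI}+4^{-r_e}\Big)\Big)=O\Big(\frac G{r_eL_e}+K4^{-e}\Big).$$
Epoch $e$ has at most $L_e$ phases, so it contributes $O(G/r_e+KL_0)$. Since $r_e\gtrsim e+\rho$ for $e\ge1$,
$$\sum_{e=0}^E\Big(\frac G{r_e}+KL_0\Big)\lesssim G\log(2+\lambda)+KG.$$
A quiet monitor fires with probability at most $2K2^{-L_0}$. The resulting censuses cost $O(L_EGK2^{-L_0})=O(1)$ in expectation.

**Audits.** If all earlier censuses were accurate, then by (2) every audit vote is under its null. The vote on arm $k$ has $I\ge\lceil q_e\rceil\gamma_k/2$. So the expected cost of the audit is at most a constant times
$$\frac{L_e\hat H_e}{r\lceil q_e\rceil}+K2^{-L_e}\lesssim\frac S\rho+S\min\{q_e,1/q_e\}+K2^{-L_e}.$$
Because $q_{e+1}\ge4q_e$, the middle terms sum to $O(S)$. The $O(\log M)$ audits therefore cost $O(S\lambda)$.

In all cases, an audit costs $O(KL_e+S)$. Some census is inaccurate with probability $O(2^{-L_0})$, so that event contributes $O(1)$.

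**Stage II.** Each cycle uses at most two broadcasts, and the expected number of cycles is $1/p<2$.

Adding these terms gives the lifetime bound. For the finite-horizon bound, note that $O(\log\log T)$ epochs begin by time $T$. Each contributes $O(G)$ to the terms collected in $\Psi$. ∎

### B.5 Proof of the Lower Bound (Theorem 3)

In this subsection, arm labels are fixed and need not follow the order of the means. Let $P$ be the Bernoulli instance with means $(\frac12+\Delta_0,\frac12,0,\dots,0)$. For $|\delta|\le1/4$, let $Q_\delta$ be the same instance with the mean of arm 2 changed to $(1+\delta)/2$.

Fix times $0=t_0<t_1<\dots<t_w$ and integer caps $1\le n_1\le\dots\le n_w$. *Window* $v$ is $(t_{v-1},t_v]$. Order the pairs (slot, agent) lexicographically and call them *steps*. We *halt* the run at the first step at which an agent, in some window $v$, is about to make its $(n_v+1)$-th pull of arm 2.

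An agent's *tape* is its first $n_w$ rewards from arm 2. The *record* $\Pi$ consists of:

- all random seeds;
- all reward sequences of arms other than arm 2;
- the symbol of each step (silence, a message, or "halt"), up to the halt or time $t_w$.

Under $P$, let $B_v$ be the expected number of broadcasts in window $v$, and let $N_v$ be the expected total number of pulls of arm 2 by time $t_v$. Both refer to the run without halting. Put $\theta_v=n_v\delta^2$.

**Lemma 6 (Information in a record).** *There are absolute constants $c,C>0$ such that, if $r\ge1$ and $\theta_w(r+\log M)\le c$, then*
$$\mathrm{KL}(P^\Pi\|Q_\delta^\Pi)\le\frac1{100}+C\sum_{v=1}^w\Big(r\theta_v(B_v+1)+e^{-r}\delta^2N_v\Big).$$
*Adding one agent's tape to the record increases the divergence by at most $\theta_w$.*

*Proof.* All expectations are under $P$.

*Factorization.* Fix the seeds and the other arms' rewards. The symbol at a step of agent $i$ is then a function of the earlier symbols and of $i$'s tape. So any partial record confines the tapes to a product set $\prod_i\mathcal A_i$, and the tapes remain conditionally independent.

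Let $\Lambda_i$ be the likelihood ratio $dQ_\delta/dP$ of tape $i$. Let $\xi_{i,v}$ be its conditional expectation given the record through window $v$. This equals $Q_\delta(\mathcal A_i)/P(\mathcal A_i)$, and it is a martingale in $v$ starting at 1. The likelihood ratio of $\Pi$ is $\prod_i\xi_{i,w}$. With $\psi(x)=x-1-\log x\ge0$, we get
$$\mathrm{KL}(P^\Pi\|Q_\delta^\Pi)=\sum_i\mathbb E\psi(\xi_{i,w}).$$
Revealing tape $i$ replaces its term by $\mathbb E\psi(\Lambda_i)=-\frac{n_w}2\log(1-\delta^2)\le\theta_w$. This proves the last claim of the lemma.

Code the rewards on a tape as $\pm1$, and let $W_m$ be their partial sums. The likelihood ratio $\Lambda(m)$ of the first $m$ entries satisfies
$$|\log\Lambda(m)|\le2|\delta||W_m|+m\delta^2.\tag8$$
We have $\psi(x)\le(x-1)^2+\log_+\frac1{2x}$, and the last function is convex. By Jensen's inequality, (8) and Hoeffding's inequality, its expectation at $\xi_{i,w}$ is $O(e^{-c'/\theta_w})$ for an absolute $c'>0$. For small $c$, these terms sum over the agents to at most $1/100$. Orthogonality of martingale increments then gives
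$$\mathrm{KL}(P^\Pi\|Q_\delta^\Pi)\le\frac1{100}+\sum_{i,v}\mathbb E(\xi_{i,v}-\xi_{i,v-1})^2.\tag9$$

*Silence.* Fix $i$ and $v$, and write $d=\xi_{i,v}-\xi_{i,v-1}$. Let $\mathcal S$ be the event that $i$ produces a non-silent symbol in window $v$, and put $p_i=P(\mathcal S)$. There is at most one halt, so $\sum_ip_i\le B_v+1$.

Let $\pi$ be the conditional law of tape $i$ at the start of the window. Let $u$ range over $i$'s steps in the window, up to and including its first non-silent step. Given the record before $u$, define:

- $\mathcal C_u$, the set of still-possible tapes on which $i$ would be non-silent at $u$;
- $h_u\ge\pi(\mathcal C_u)$, the conditional probability of that set;
- $x_u=\mathbb E_\pi[\Lambda_i-\xi_{i,v-1}\mid\mathcal C_u]$, taken to be 0 if $\mathcal C_u$ is empty.

By the tower property, $x_u$ is the conditional mean of $d$ given the record before $u$ and given that $i$ is non-silent at $u$. Hence
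$$\mathbb E\sum_uh_u=p_i,\qquad\mathbb E\sum_uh_ux_u^2\le\mathbb E[d^2\mathbf 1_{\mathcal S}].$$

On $\mathcal S^c$, the disjoint sets $\mathcal C_u$ are exactly the tapes excluded during the window. Put $q=1-\sum_u\pi(\mathcal C_u)$. Then $qd+\sum_u\pi(\mathcal C_u)x_u=0$. If $q\ge1/2$, the Cauchy–Schwarz inequality gives
$$d^2\le\frac{1-q}{q^2}\sum_u\pi(\mathcal C_u)x_u^2\le2\sum_uh_ux_u^2.$$
If $q<1/2$, then $\sum_uh_u>1/2$, which has probability at most $2p_i$.

So the event $\mathcal E=\mathcal S\cup(\mathcal S^c\cap\{q<1/2\})$ has probability at most $3p_i$. For every $z\ge0$,
$$\mathbb Ed^2\le3\,\mathbb E[d^2\mathbf 1_{\mathcal E}]\le9zp_i+3\,\mathbb E(d^2-z)_+.\tag{10}$$

*Large increments.* Let $\nu\le n_v$ be the number of tape entries that agent $i$ has seen by the end of window $v$ or by the halt. Unseen entries are fresh, so both $\xi_{i,v}$ and $\xi_{i,v-1}$ are conditional expectations of $\Lambda(\nu)$. By convexity,
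$$\mathbb E(d^2-z)_+\le\mathbb E\big(4(\Lambda(\nu)-1)^2-z\big)_+.$$

Put $U=\max_{m\le\nu}|W_m|/\sqrt{n_v}$. Kolmogorov's inequality for the stopped walk gives $P(U\ge1)\le\mathbb E\nu/n_v$. When the observed walk first reaches absolute value $\sqrt{n_v}$, its absolute value is at most $2\sqrt{n_v}$, and the later entries are fresh. So for $u\ge2$, the maximal Hoeffding inequality gives
$$P(U\ge u)\le2\,\frac{\mathbb E\nu}{n_v}\,e^{-(u-2)^2/2}.$$

By (8), $|\Lambda(\nu)-1|\le\sqrt{\theta_v}(2U+1)e^{2U\sqrt{\theta_v}+\theta_v}$. Take $z=C'r\theta_v$, with $C'$ a large absolute constant. Since $r\theta_v\le c$, we have $4(\Lambda(\nu)-1)^2\le z$ when $U\le8\sqrt r$. In all cases, $(\Lambda(\nu)-1)^2\lesssim\theta_ve^U$. Integrating the tail bound yields
$$\mathbb E(d^2-z)_+\lesssim\theta_v\frac{\mathbb E\nu}{n_v}e^{-r}=e^{-r}\delta^2\,\mathbb E\nu.$$
Substitute this into (10), sum over $i$ and $v$, and apply (9). ∎

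*Proof of Theorem 3.* Constants may now depend on $A$ and $\eta$, and $M$ is large.

Suppose that $0<\Delta_0\le|\delta|/4$ and $|\delta|\le1/(2GK)$. Then every gap of $Q_\delta$ is at least $|\delta|/4$, and $H\le5/|\delta|$. Let $O_i(t)$ count agent $i$'s suboptimal pulls by time $t\ge3$. By (1),
$$\mathbb E\sum_iO_i(t)\le\frac{24AM\log t}{G\delta^2},\qquad\mathbb E\max_iO_i(t)\le\frac{24A\log t}{S\delta^2}.\tag{11}$$
These bounds hold under $Q_\delta$. They also hold under $P$ when $\Delta_0=|\delta|/4$.

**The term $G\log(2+\lambda)$.** Let $C_1$ be a large integer constant. For each integer $w\in[C_1\log M,\sqrt G]$, define $\delta_w>0$ by
$$\delta_w^2=\frac{240Aw}{G2^w}.$$
Then $\delta_w\le1/(2GK)$. Take $\Delta_0=\min_w\delta_w/4$, so that a single instance $P$ serves for every $w$. Use $t_v=n_v=2^v$. With these caps, no halt can occur.

Fix $w$, and choose an agent and a slot in $[1,t_w]$ uniformly at random. By (11), the chosen pull is arm 2 with probability at least $0.9$ under $Q_{\delta_w}$, and at most $0.1$ under $Q_{-\delta_w}$. So for some sign, agent and slot, the probability of pulling arm 2 differs from its value under $P$ by at least $0.4$.

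That pull is a function of the record and the agent's tape. By Pinsker's inequality, their joint divergence is at least $0.32$. Since $\theta_w=O(G^{-1/2})$, the divergence of the record alone is at least $1/4$.

Apply Lemma 6 with $r=\rho+\log w+C_2$. Its hypothesis holds for large $M$. Since $N_v\le M2^v$, the terms containing $e^{-r}$ total at most $1/100$ when the constant $C_2$ is large. Also $r\sum_v\theta_v=o(1)$. Therefore
$$\sum_{v\le w}2^{v-w}B_v\gtrsim\frac G{w(\rho+\log w)}.$$
Sum over $w$. Each $B_v$ receives total weight at most 2, so
$$\mathbb E_P[C_\infty]\gtrsim G\log\frac{\rho+\frac12\log G}{\rho+\log(2C_1\log M)}\gtrsim G\log(2+\lambda).\tag{12}$$
To check the last step, note that the ratio is at least $1+c\log M/(\rho+\log\log M)$. If $\rho\ge\log\log M$, this is at least $1+c\lambda/2$, and $\lambda\ge1$. Otherwise its logarithm is of order $\log\log M$, which is $\gtrsim\log(2+\lambda)$.

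**The term $S\lambda$.** If $S<G/\log M$, then $S\lambda\lesssim G$ and (12) suffices. So assume $S\ge G/\log M$. Take
$$\delta=\frac1{2GK},\qquad\Delta_0=\frac\delta4,\qquad t_v=M^{C_12^v}.$$
There are $\Omega(\log M)$ indices $w\ge1$ with $\log t_w\le\sqrt S$. For each such $w$, use the nondecreasing caps
$$n_v=\Big\lceil(3/2)^{w-v}\,\frac{288A\log t_v}{S\delta^2}\Big\rceil.$$

By (11) and Markov's inequality, the probability of a halt under $P$ is at most $\frac1{12}\sum_{v\le w}(2/3)^{w-v}\le1/4$.

Under $Q_\delta$, arm 2 is optimal. If there is no halt, every agent makes at least $t_w-n_w$ suboptimal pulls. By (11), this has probability at most $n_w/(t_w-n_w)\le t_w^{-1/2}$, provided that $C_1$ is large.

The record shows whether a halt occurred. Data processing therefore gives
$$\mathrm{KL}(P^\Pi\|Q_\delta^\Pi)\ge\tfrac38\log t_w-\log2\ge\tfrac14\log t_w.$$

Here $\theta_v\lesssim(3/4)^{w-v}\log t_w/S$. The *group* bound in (11) gives $\delta^2\sum_{v\le w}N_v\le48A(M/G)\log t_w$. Apply Lemma 6 with $r=\rho+C_2$; its hypothesis holds because $\theta_w=O(S^{-1/2})$. For large $C_2$, the terms containing $e^{-r}$ total at most $\frac1{100}\log t_w$. Hence
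$$\sum_{v\le w}(3/4)^{w-v}(B_v+1)\gtrsim\frac S\rho.$$
Since $S/\rho\to\infty$ with $M$, the added 1 can be dropped. Now sum over $w$. Each $B_v$ receives total weight at most 4, so
$$\mathbb E_P[C_\infty]\gtrsim\frac{S\log M}\rho=S\lambda.\tag{13}$$

The larger of the bounds (12) and (13) is of order $\Psi(G,S)$, and the corresponding instance proves the theorem. ∎
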